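# Sound Value Iteration for Simple Stochastic Games: Two Corrections and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound value iteration (SVI) approximates reachability probabilities and certifies the error. Azeem, Křetínský and Weininger extended it to turn-based stochastic games with end components. Their main theorem says that the extension terminates with an $\varepsilon$-approximation of the value. We show that, for the rules printed in their conference paper, both halves of this statement fail. We then change two rules, namely the decision value of a best exit and the test for delaying, and prove the theorem for the corrected algorithm, for every finite game and every $\varepsilon>0$. The proof is short, uses neither strategies with memory nor limits, and bounds the number of iterations. It also covers, unchanged, their algorithm for games without end components.

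## 1 Introduction

*Value iteration (VI)* approaches the reachability value of a Markov decision process (MDP) or stochastic game (SG) from below, without revealing the remaining error. Bounded VI [3, 6] adds a sequence of upper bounds. These can get stuck inside *end components (ECs)*, so one collapses the ECs in an MDP [3, 6] and deflates them in an SG [7].

*Sound value iteration*, due to Quatmann and Katoen [9], instead tracks two probabilities: that of having reached the target, and that of still being undecided. It extrapolates bounds from them by a geometric series. A *decision value* stops the extrapolation before it invalidates an earlier choice of action.

Azeem, Křetínský and Weininger [1] carried SVI over to SG with ECs. Their Maximizer takes recursively computed *best exits*, and *delays* when an update would raise its upper estimate. The proof outlined in [1] first establishes the optimality of certain history-dependent strategies and the monotonicity of the upper estimates. It then uses two arguments by contradiction about limits: the upper estimates tend to the value, and the undecided probability tends to zero. The first of these examines the states of maximal error, a technique known from bounded VI [7]; see also the maximality inheritance principle of [8].

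We set out to simplify this proof. However, **the theorem is false for the algorithm as printed**, so what we prove is the same statement for a corrected algorithm.

*Our contribution* has two parts.

- We give an MDP on which the printed algorithm returns a wrong answer, and one on which it never stops. Each failure is removed by changing one rule (Sec. 3).
- We prove that **the corrected algorithm is correct and terminates on every finite SG** (Sec. 4). For correctness, we fix the latest global bound and replay the run with it. For termination, we show directly that the undecided probability shrinks geometrically. The two arguments are independent.

The algorithm is that of [1], apart from the two corrections. Decision values and the last step of our correctness proof come from [9]. An induction with a constant bound, for games without ECs, appears in [2, Lem. 3.1]. Lem. 2.1 is known from [7], and Lem. 4.3 restates the completeness of best exits from [1]; we prove both here. The layered estimate in Lem. 4.4 adapts a standard argument for systems without ECs, see e.g. [6].

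Our counterexamples concern the definitions in [1]. We have not checked the prototype implementation or the revised treatment of ECs in the extended version [2].

## 2 Preliminaries

An SG has a finite set of states $S=S_\vartriangle\uplus S_\triangledown$, owned by Maximizer and Minimizer, and a set $F\subseteq S$ of absorbing targets. Each state $s$ has a finite non-empty set $\mathsf{Av}(s)$ of actions. Each *pair* $(s,a)$ with $a\in\mathsf{Av}(s)$ has a distribution $\delta(s,a,\cdot)$ on $S$. For $f\colon S\to\mathbb R$ and a pair $\beta=(s,a)$, we write
$$f(\beta)=f(s,a)=\sum_{s'}\delta(s,a,s')f(s').$$
The *value* $V(s)$ is the probability of reaching $F$ from $s$ when both players play optimally. Functions are compared pointwise, and all arithmetic is exact.

### 2.1 Value iteration and end components

The Bellman operator $\mathcal B$ acts on $[0,1]^S$. It sets $\mathcal Bf(s)=1$ for $s\in F$. At other states, $\mathcal Bf(s)$ is $\max_a f(s,a)$ for Maximizer and $\min_a f(s,a)$ for Minimizer.

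We use one classical fact without proof [4, 5]: *$V$ is the least fixpoint of the monotone operator $\mathcal B$.* By the Knaster–Tarski theorem, $\mathcal Bf\le f$ therefore implies $V\le f$.

A pair *leaves* a set $T$ if it moves outside $T$ with positive probability. A non-empty set $T$ is an *EC* if each of its states has a pair that does not leave $T$, and these pairs make $T$ strongly connected. The *MECs* of a set are the maximal ECs contained in it; they are pairwise disjoint. An *exit* of $T$ is a pair that leaves $T$ and belongs to a Maximizer state of $T$. The set of exits is $\mathsf{Exits}(T)$.

**Lemma 2.1.** *Let $T$ be an EC disjoint from $F$, and let $e=\max_{\beta\in\mathsf{Exits}(T)}V(\beta)$, with $e=0$ if there is no exit. Then $V\le e$ on $T$.*

*Proof.* Let $W=\min(V,e)$ on $T$ and $W=V$ elsewhere. Then $\mathcal BW\le\mathcal BV=V$. Moreover, $W(\beta)\le e$ whenever $\beta$ does not leave $T$ or is an exit of $T$. This covers every pair of a Maximizer state in $T$, and at least one pair of each Minimizer state in $T$. So $\mathcal BW\le e$ on $T$. Hence $\mathcal BW\le W$, which gives $V\le W$. ∎

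A *trap* is an EC that is disjoint from $F$ and has no exit. Let $Z$ consist of the states that lie in a trap or have no path to $F$. By Lem. 2.1, $V=0$ on $Z$. Put $S^?=S\setminus(F\cup Z)$. We assume $S^?\neq\emptyset$, since otherwise there is nothing to compute. By construction, every EC in $S^?$ has an exit.

### 2.2 Sound value iteration with best exits and delays

The algorithm of [1] maintains functions $\mathsf{reach}_k,\mathsf{stay}_k\colon S\to[0,1]$ and global bounds $l_k,u_k$. For every $k$, the two functions equal $(1,0)$ on $F$ and $(0,0)$ on $Z$. Initially they equal $(0,1)$ on $S^?$, and $l_0=0$, $u_0=1$. The *estimate* for a bound $x\in\mathbb R$ is
$$E_k^x=\mathsf{reach}_k+x\cdot\mathsf{stay}_k .$$
Iteration $k=0,1,2,\dots$ consists of five steps. The delay test and the sets $R_k(s)$ are specified afterwards.

1. **Choose a pair $\alpha_k(s)$ at each $s\in S^?$.** Call $\mathrm{BestExitSet}(Y)$ for every MEC $Y$ of $S^?$. Such a call *selects* all exits of $Y$ that maximize $E_k^{u_k}$, deletes their states from $Y$, and recurses on every MEC of the remainder. Thus each state has exits selected in at most one call.

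   If $s$ has selected exits, $\alpha_k(s)$ is one of them. Otherwise $\alpha_k(s)$ is a pair at $s$ that maximizes $E_k^{u_k}$ if $s\in S_\vartriangle$, and minimizes $E_k^{l_k}$ if $s\in S_\triangledown$.

2. **Update.** A Maximizer state that satisfies the *delay test* keeps both its entries. Every other $s\in S^?$ receives
$$\mathsf{reach}_{k+1}(s)=\mathsf{reach}_k(\alpha_k(s)),\qquad \mathsf{stay}_{k+1}(s)=\mathsf{stay}_k(\alpha_k(s)).$$

3. **Record crossing points.** Each $s\in S^?$ compares $\alpha=\alpha_k(s)$ with a set $R_k(s)$ of pairs, its *rivals*. For every rival $\beta$ with $\mathsf{stay}_k(\beta)<\mathsf{stay}_k(\alpha)$, it records
$$\frac{\mathsf{reach}_k(\beta)-\mathsf{reach}_k(\alpha)}{\mathsf{stay}_k(\alpha)-\mathsf{stay}_k(\beta)},$$
which is the solution $x$ of $E_k^x(\alpha)=E_k^x(\beta)$. Let $D_\vartriangle$ and $D_\triangledown$ contain all numbers recorded in this or an earlier iteration by Maximizer and Minimizer states, respectively. The decision values are $\max D_\vartriangle$ and $\min D_\triangledown$.

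4. **Update the bounds.** If some state delayed in this iteration, or $\mathsf{stay}_{k+1}(s)=1$ for some $s$, keep both bounds. Otherwise let $G=\{\mathsf{reach}_{k+1}(s)/(1-\mathsf{stay}_{k+1}(s)) : s\in S^?\}$ and set
$$u_{k+1}=\min\bigl(u_k,\max(G\cup D_\vartriangle)\bigr),\qquad l_{k+1}=\max\bigl(l_k,\min(G\cup D_\triangledown)\bigr).\tag{1}$$

5. **Stop** if $\mathsf{stay}_{k+1}(s)\cdot(u_{k+1}-l_{k+1})<2\varepsilon$ for all $s\in S^?$. In that case return $V'=\frac12\bigl(E_{k+1}^{l_{k+1}}+E_{k+1}^{u_{k+1}}\bigr)$.

The rules printed in [1] are
$$R_k(s)=\{s\}\times\mathsf{Av}(s),\qquad\quad s\text{ delays iff }E_k^{u_k}(\alpha_k(s))>E_k^{u_k}(s).\tag{2}$$

*Remark 2.2.* In [1], traps are moved to $Z$ when $\mathrm{BestExitSet}$ meets an EC without exits. We do this beforehand, and one preliminary run of that procedure suffices. Indeed, no state of a trap inside $Y$ has an exit of $Y$, so the trap is passed down intact until a call has no exits.

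One may also read [1] as putting the crossing points of all states into both $D_\vartriangle$ and $D_\triangledown$. This affects none of our proofs or examples.

## 3 Two difficulties: Why the printed rules do not suffice

Both examples have only Maximizer states, with a target $\mathsf f$ and an absorbing sink $\mathsf z$. The tables list the successor distributions.

### 3.1 The upper estimate can drop below the value

*Example 3.1.* In the following MDP, $\{s_0,s_1\}$ is the only EC in $S^?$. Both its states have value $\frac15$.

| state | action $a$ | action $b$ |
|---|---|---|
| $s_0$ | $s_1$ | $\frac12 s_0+\frac12\mathsf z$ |
| $s_1$ | $\frac1{10}s_0+\frac9{10}s_1$ | $\frac15\mathsf f+\frac45\mathsf z$ |

In iterations 0 and 1, the exit $(s_0,b)$ has estimates $\frac12$ and $\frac14$, while $(s_1,b)$ has estimate $\frac15$. Both times $s_0$ plays $b$, $s_1$ plays $a$, and neither delays. So $\mathsf{reach}$ remains $0$ on both states, and
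$$\mathsf{stay}_1=(\tfrac12,1),\qquad \mathsf{stay}_2=(\tfrac14,\tfrac{19}{20}).$$

Under (2), $s_0$ records nothing, and $s_1$ records $\frac15$ and $\frac4{19}$. The first update of the bounds gives $l_2=0$ and $u_2=\frac4{19}$. Therefore
$$E_2^{u_2}(s_0)=\tfrac1{19}<\tfrac15=V(s_0).$$
For $\varepsilon=\frac18$, the algorithm now stops and returns $V'(s_0)=\frac1{38}$. The error is $\frac{33}{190}>\varepsilon$.

As in [9], we computed crossing points from the vectors used to choose the actions. The superscripts in [1] could also be read as using the updated vectors. Then $u_2\le\frac5{22}$, and the algorithm still stops here with an error above $\varepsilon$.

The cause is that $(s_0,b)$ was chosen for beating $(s_1,b)$, a pair at *another* state. No decision value protects this comparison when the upper bound decreases.

### 3.2 A state can delay forever

*Example 3.2.* In the following MDP, $\{s_0,s_1,s_2\}$ is the only EC in $S^?$. All its states have value $\frac12$.

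| state | action $a$ | action $b$ |
|---|---|---|
| $s_0$ | $s_1$ | $\frac12 s_0+\frac12\mathsf z$ |
| $s_1$ | $\frac12 s_1+\frac12 s_2$ | not available |
| $s_2$ | $s_0$ | $\frac12\mathsf f+\frac12\mathsf z$ |

We claim that under (2), for all $k\ge1$, we have $l_k=0$, $u_k=1$, and $(\mathsf{reach}_k,\mathsf{stay}_k)$ equals
$$(0,\tfrac12)\text{ at }s_0,\qquad(\tfrac12-2^{-k},\,2^{1-k})\text{ at }s_1,\qquad(\tfrac12,0)\text{ at }s_2 .$$

In iteration 0, both exits have estimate $\frac12$, so both are selected. The bounds are kept because $\mathsf{stay}_1(s_1)=1$. This proves the claim for $k=1$.

In iteration $k\ge1$, the exit $(s_0,b)$ has estimate $\frac14$, so only $(s_2,b)$ is selected. State $s_0$ chooses $a$, whose estimate $\frac12+2^{-k}$ exceeds the current estimate $\frac12$ of $s_0$. Hence $s_0$ delays and the bounds are kept. Updating $s_1$ and $s_2$ gives the claim for $k+1$.

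Thus $\mathsf{stay}_k(s_0)\cdot(u_k-l_k)=\frac12$ forever, and the algorithm does not stop for any $\varepsilon\le\frac14$.

Here the upper estimates do converge to $V$. It is the last step of the termination argument in [1], from this convergence to $\mathsf{stay}_k\to0$, that fails.

### 3.3 Our solution

We replace (2) by two rules. First, a best exit is compared with the pairs against which it was chosen:
$$\boxed{\;R_k(s)=\begin{cases}\mathsf{Exits}(Y)&\text{if }\alpha_k(s)\text{ was selected in the call on }Y,\\ \{s\}\times\mathsf{Av}(s)&\text{otherwise.}\end{cases}\;}\tag{3}$$

Second, the delay test looks at the staying probability, which governs the width of the interval tested in Step 5:
$$\boxed{\;\text{a Maximizer state }s\text{ delays iff }\ \mathsf{stay}_k(\alpha_k(s))>\mathsf{stay}_k(s).\;}\tag{4}$$

Neither change suffices alone. The run in Ex. 3.1 is the same under both delay tests, and the run in Ex. 3.2 never uses a decision value.

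## 4 Sound value iteration for stochastic games with end components

Throughout this section, the algorithm uses (3) and (4). By (1), $u_k$ is non-increasing and $l_k$ is non-decreasing.

### 4.1 Correctness of the approximations

The crossing points ensure that every past choice is still optimal for the present bound.

**Lemma 4.1.** *Let $j<k$ and $s\in S^?$.*

- *If $s\in S_\vartriangle$ and $x\in[u_k,u_j]$, then $\alpha_j(s)$ maximizes $E_j^x$ over $R_j(s)$.*
- *If $s\in S_\triangledown$ and $x\in[l_j,l_k]$, then $\alpha_j(s)$ minimizes $E_j^x$ over $R_j(s)$.*

*Proof.* Fix $\beta\in R_j(s)$, and consider the affine function $g(x)=E_j^x(\alpha_j(s))-E_j^x(\beta)$.

For $s\in S_\vartriangle$, Step 1 and (3) give $g(u_j)\ge0$. If the slope of $g$ is not positive, then $g(x)\ge 0$ for all $x\le u_j$. Otherwise $g$ has a root $x_0\le u_j$, which is recorded in iteration $j$. By (1), the upper bound never drops below $x_0$ from then on. So $g\ge0$ on $[u_k,u_j]$.

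For $s\in S_\triangledown$, we have $g(l_j)\le0$. Either the slope is not positive, or the recorded root $x_0\ge l_j$ keeps $l_k\le x_0$. In both cases $g\le0$ on $[l_j,l_k]$. ∎

We can therefore replay the whole run with a single bound $x$.

**Theorem 4.2.** *For all $k$, we have $l_k\le V\le u_k$ on $S^?$, and $E_k^{l_k}\le V\le E_k^{u_k}$. This remains true if (4) is replaced by any other delay test.*

*Proof.* We use induction on $k$; the case $k=0$ is clear. Let $k\ge1$, and put
$$v=\max_{s\in S^?}V(s),\qquad x=\max(v,u_k).$$
By induction $v\le u_{k-1}$, so $x\in[u_k,u_j]$ for all $j<k$.

We show $V\le E_j^x$ for $j=0,\dots,k$. Outside $S^?$ the two sides are equal. For $j=0$, the inequality follows from $x\ge v$. Suppose it holds for some $j<k$, and let $s\in S^?$.

- If $s$ delays in iteration $j$, then $E_{j+1}^x(s)=E_j^x(s)\ge V(s)$.
- If $s\in S_\triangledown$, then $E_{j+1}^x(s)=E_j^x(\alpha_j(s))\ge V(\alpha_j(s))\ge V(s)$.
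- If $s\in S_\vartriangle$ does not delay, then Lem. 4.1 gives
$$E_{j+1}^x(s)=\max_{\beta\in R_j(s)}E_j^x(\beta)\ge\max_{\beta\in R_j(s)}V(\beta)\ge V(s).$$
The last inequality is Lem. 2.1 in the first case of (3), and follows from $V=\mathcal BV$ in the second.

Thus $V\le E_k^x$. It remains to show $v\le u_k$, for then $x=u_k$. Suppose instead that $u_k<v$. Then $x=v$ and $u_k<u_{k-1}$. So $u_k$ was obtained from (1), with $\mathsf{stay}_k<1$ and $u_k\ge\max G$. At a state $s\in S^?$ with $V(s)=v$, the inequality $V\le E_k^v$ reads $v\le\mathsf{reach}_k(s)+v\cdot\mathsf{stay}_k(s)$. Hence
$$v\le\frac{\mathsf{reach}_k(s)}{1-\mathsf{stay}_k(s)}\le u_k,$$
a contradiction.

For the lower bounds, take $v=\min_{s\in S^?}V(s)$ and $x=\min(v,l_k)$, and reverse the inequalities. A Maximizer state that does not delay now needs only $V(\alpha_j(s))\le V(s)$. This holds because $\alpha_j(s)$ is a pair at $s$. A Minimizer state uses Lem. 4.1 and $\min_{\beta\in R_j(s)}V(\beta)=V(s)$. The rest is the same. ∎

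### 4.2 Contraction of the staying probabilities

For termination, it does not matter that the selected exits are best. We need only the following graph property.

**Lemma 4.3.** *For every $k$, each non-empty $X\subseteq S^?$ contains a Maximizer state $s$ such that $\alpha_k(s)$ leaves $X$, or a Minimizer state all of whose pairs leave $X$.*

*Proof.* Suppose not. Then we can fix at every $s\in X$ a pair that does not leave $X$, using $\alpha_k(s)$ at Maximizer states. Let $C$ be a bottom strongly connected component of the resulting graph on $X$. It is an EC, and none of its fixed pairs leaves it.

Since $C$ lies in a MEC of $S^?$, there is a smallest $Y\supseteq C$ on which $\mathrm{BestExitSet}$ is called in iteration $k$. As $Y$ has an exit, this call deletes at least one state. It must delete some $s\in C$, because otherwise it would recurse on a smaller set containing $C$. But then $\alpha_k(s)$ leaves $Y$, and hence leaves $C$, a contradiction. ∎

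Let $n=|S^?|$, let $p$ be the smallest positive transition probability, and put $M_k=\max_s\mathsf{stay}_k(s)$. Every new entry of $\mathsf{stay}$ is an old entry or an average of old entries, so $M_k$ is non-increasing.

**Lemma 4.4.** *For all $k$, we have $M_{k+n}\le(1-p^n)M_k$.*

*Proof.* We grow sets $F\cup Z=A_0\subset A_1\subset\dots\subset A_n=S$, one state at a time, such that
$$\mathsf{stay}_j(s)\le(1-p^i)M_k\qquad\text{for all }s\in A_i\text{ and }k+i\le j\le k+n.\tag{5}$$
This holds for $i=0$, and the case $i=n$ is the lemma.

Given $A_i$ with $i<n$, put $X=S\setminus A_i$. A pair $\beta$ that leaves $X$ enters $A_i$ with probability at least $p$. Since $\mathsf{stay}_j\le M_k$ everywhere, (5) gives
$$\mathsf{stay}_j(\beta)\le M_k-p\cdot p^iM_k=(1-p^{i+1})M_k\qquad\text{for }k+i\le j\le k+n.\tag{6}$$
Let $s\in X$ be the state provided by Lem. 4.3 for iteration $k+i$.

- If $s\in S_\triangledown$, then $s$ never delays and all its pairs leave $X$. So (6) bounds $\mathsf{stay}_{j+1}(s)$ whenever $k+i\le j<k+n$.
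- If $s\in S_\vartriangle$, then (4) says that
$$\mathsf{stay}_{j+1}(s)=\min\bigl(\mathsf{stay}_j(s),\,\mathsf{stay}_j(\alpha_j(s))\bigr).$$
So (6), applied to $\alpha_{k+i}(s)$, bounds $\mathsf{stay}_{k+i+1}(s)$, and the later entries at $s$ are no larger.

In both cases, $A_{i+1}=A_i\cup\{s\}$ satisfies (5) for $i+1$. For the states of $A_i$, this follows from $1-p^i\le1-p^{i+1}$. ∎

### 4.3 The main theorem

**Theorem 4.5.** *For every finite SG and every $\varepsilon>0$, the algorithm of Sec. 2.2 with the corrected rules (3) and (4) stops after at most*
$$n\,\bigl\lceil p^{-n}\ln(1+1/\varepsilon)\bigr\rceil$$
*iterations. Its output satisfies $|V'(s)-V(s)|\le\varepsilon$ for all states $s$.*

*Proof. Correctness.* By Thm. 4.2, $V(s)$ lies in the interval $[E_k^{l_k}(s),E_k^{u_k}(s)]$, whose length is $\mathsf{stay}_k(s)\cdot(u_k-l_k)$. When the algorithm stops, this length is below $2\varepsilon$, and $V'(s)$ is the midpoint.

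*Termination.* Let $m=\lceil p^{-n}\ln(1+1/\varepsilon)\rceil$. By Lem. 4.4,
$$M_{mn}\le(1-p^n)^m\le\exp(-mp^n)<\varepsilon .$$
Since $u_k-l_k\le1$ for all $k$, the test in Step 5 succeeds after at most $mn$ iterations. ∎

*Remark 4.6 (Games without ECs).* The same argument proves [1, Thm. 3.3] as printed. That theorem asserts correctness and termination of the algorithm without delays when $S^?$ contains no EC. In that case no exit is selected, so (3) gives the printed rivals and Thm. 4.2 applies. Moreover, every non-empty $X\subseteq S^?$ contains a state all of whose pairs leave $X$, since otherwise $X$ would contain an EC. So the first case in the proof of Lem. 4.4 always applies, whichever player owns that state.

*Remark 4.7 (Keeping the printed delay test).* Thm. 4.2 and the monotonicity of $M_k$ hold for every delay test, and Lem. 4.4 uses (4) only in iterations $k,\dots,k+n-1$. So with the rivals (3), it is enough to schedule (4) in infinitely many disjoint blocks of $n$ consecutive iterations. All other iterations may use the printed test, and the algorithm remains correct and terminating.

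## 5 Conclusion

Best exits and delays do extend SVI to all finite turn-based stochastic games, as proposed in [1], once two rules are corrected. The decision value must protect the comparison between exits, and correctness then follows by replaying the run with one bound. Delays that keep Maximizer's staying probabilities from increasing give geometric contraction by an attractor construction. We have not measured how the corrections affect running times in practice.

## References

[1] M. Azeem, J. Křetínský, M. Weininger. Sound Value Iteration for Simple Stochastic Games. *GandALF 2025*, EPTCS 428, pp. 29–44. arXiv:2509.14112.

[2] M. Azeem, J. Křetínský, M. Weininger. Sound Value Iteration for Simple Stochastic Games (extended version). arXiv:2411.11549.

[3] T. Brázdil, K. Chatterjee, M. Chmelík, V. Forejt, J. Křetínský, M. Kwiatkowska, D. Parker, M. Ujma. Verification of Markov Decision Processes Using Learning Algorithms. *ATVA 2014*.

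[4] K. Chatterjee, T. A. Henzinger. Value Iteration. In *25 Years of Model Checking*, LNCS 5000, 2008.

[5] A. Condon. The Complexity of Stochastic Games. *Information and Computation* 96(2), 1992.

[6] S. Haddad, B. Monmege. Interval Iteration Algorithm for MDPs and IMDPs. *Theoretical Computer Science* 735, 2018.

[7] E. Kelmendi, J. Krämer, J. Křetínský, M. Weininger. Value Iteration for Simple Stochastic Games: Stopping Criterion and Learning Algorithm. *CAV 2018*. arXiv:1804.04901.

[8] K. Phalakarn, Y. C. Tsai, I. Hasuo. Widest Path Games and Maximality Inheritance in Bounded Value Iteration for Stochastic Games. 2025. arXiv:2508.06088.

[9] T. Quatmann, J.-P. Katoen. Sound Value Iteration. *CAV 2018*. arXiv:1804.05001.
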